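# Retrieval from Weak Cues in a Diluted Network with Fast Adapting Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many memories a diluted network with two-state stochastic synapses can retrieve if the synapses learn in one shot and keep learning during recall. The network is infinite, its connectivity $K$ tends to infinity, and a weak cue is shown for one time step. We prove a sharp retrieval threshold at temperatures $\sqrt K\ll T\ll K$. It also holds at zero temperature if the $K$ active inputs are redrawn at each step from a much larger pool. In both cases the weak-cue capacity is exactly half of the capacity with fixed synapses, and at the optimal learning rate three presentations of each pattern recover all of it. For fixed inputs at zero temperature, we obtain the same factor $1/2$ to leading order, when the learning rate $q$ satisfies $1\ll q\sqrt K\le K^{o(1)}$ and the cue overlap is a generic negative power of $q\sqrt K$. There the basin of attraction splits into log-periodic bands, so a better cue can fail where a worse one succeeds.

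## 1. Introduction.

A network with stochastic two-state synapses works as a palimpsest [1, 2]. With $K$ inputs per neuron and a transition probability $q$ near $K^{-1/2}$, it learns a pattern from a single presentation and retains about $\sqrt K$ recent ones. Capacities of this kind are computed with the synapses held fixed during retrieval [2, 3].

Lattanzi, Nardulli, Pasquariello and Stramaglia [4] required learning and retrieval to obey the same dynamics. They argued that synapses fast enough for one-shot learning would imprint whatever state the network visits, and so destroy associative recall. They therefore took $q=O(1/K)$, at the price of about $\sqrt{K\log K}$ presentations per pattern. Here we ask how much of the one-shot capacity is actually lost when the synapses are left on.

Coupled dynamics of neurons and synapses go back at least to Dong and Hopfield [5]. The diluted model was reconsidered in [6] with $q$ fixed as $K\to\infty$, where synaptic correlations matter. Clark and Abbott [7] showed that fast Hebbian plasticity adds to the single-neuron dynamics a memory kernel proportional to the autocorrelation. Del Gaudio, Ghimenti and Ganguli [8] and Hara and Kabashima [9] added such plasticity to fixed Hopfield couplings, and found by dynamical mean-field theory that it can help retrieval. It is also observed in [9] that excessive plasticity imprints the initial state. Thus the form of our effective process and the imprinting mechanism are known. To our knowledge, the exact threshold, the factor $1/2$ and the banded basin are new.

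**The model.** Each of $N$ neurons $s_i=\pm1$ receives $M\ge K$ synapses $J_{ij}=\pm1$ from randomly chosen neurons. At each time an independent uniform subset $\mathcal I_i(t)$ of $K$ inputs is active. The case $M=K$ is the main model of [4], and $M>K$ is the variant simulated in its section 6. The parallel dynamics is

$$
\mathbb P[s_i(t+1)=\pm1]=\tfrac12\Big(1\pm\tanh\Big(\beta\sum_{j\in\mathcal I_i(t)}J_{ij}(t)s_j(t)\Big)\Big),\tag{1}
$$

$$
J_{ij}(t+1)=\begin{cases}s_i(t)s_j(t)&\text{with probability }q,\\ J_{ij}(t)&\text{otherwise.}\end{cases}\tag{2}
$$

By a gauge transformation, the pattern to be retrieved is $\xi_i\equiv1$. As in [4], all initial variables are independent. The synapses have mean $J_0$, the *trace* of the pattern. The neurons have mean $\varepsilon>0$, the overlap of the *cue*. No stimulus acts afterwards.

We let $N\to\infty$ and then $K\to\infty$, in one of three regimes.

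| regime | inputs | temperature $T=1/\beta$ | field unit $D$ | response $\phi(x)$ | $g=\phi'(0)$ |
|---|---|---|---|---|---|
| (a) | $M=K$ | $\sqrt K\ll T\ll K$ | $T$ | $\tanh x$ | $1$ |
| (b) | $M/K\to\infty$ | $0$ | $\sqrt K$ | $\mathrm{erf}(x/\sqrt2)$ | $\sqrt{2/\pi}$ |
| (c) | $M=K$ | $0$ | $\sqrt K$ | $\mathrm{erf}(x/\sqrt2)$ | $\sqrt{2/\pi}$ |

The scaled trace and learning rate are

$$
y=KJ_0/D,\qquad \gamma=Kq/D .
$$

Following [4], we compare adaptive retrieval (AR) with fixed synapses retrieval (FSR), in which (2) is suspended. In FSR the overlap with $\xi$ obeys $m_{t+1}=\phi(ym_t)$ [10]. Its limit is positive, from any $\varepsilon>0$, exactly when $gy>1$.

**Theorem 1.** *In regime (a) or (b), fix $y,\gamma>0$ with $g\gamma\neq1$. Let $m_t$ be the AR overlap at time $t$ in the limit $K\to\infty$.*

*(i) If $(gy)^2>\max(1,g\gamma)$, there is $c>0$ such that, for all sufficiently small $\varepsilon$, $m_t$ converges as $t\to\infty$ to a limit in $[c,1-c]$.*

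*(ii) If $(gy)^2<\max(1,g\gamma)$, then $\sup_t m_t\to0$ as $\varepsilon\to0$.*

The threshold comes from a race. The overlap with the pattern grows like $\varepsilon(gy)^t$. The overlap with the imprinted cue is only of order $\varepsilon^2$ after one step, but it then grows like $(g\gamma)^t$. Most of the proof consists in showing that the network freezes once either overlap becomes appreciable, so that the outcome is final.

A pattern seen once, $p$ steps ago, has $y=\gamma(1-q)^p$. The FSR condition then reads $g\gamma(1-q)^p>1$, and the AR condition reads $g\gamma(1-q)^{2p}>1$. Hence AR reaches exactly half as far into the past.

Our second result covers regime (c). It includes the rate $q\asymp\sqrt{\log K/K}$ that is rejected in [4].

**Theorem 2.** *In regime (c), let $\gamma\to\infty$ with $\gamma\le K^{o(1)}$, and let*

$$
y=\gamma^{\alpha+o(1)},\qquad\varepsilon=\gamma^{-x+o(1)},\qquad 0<\alpha<1,\quad\alpha\ne\tfrac12 .
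$$

*Assume that $x>0$ lies outside the discrete set $\{j\alpha,\ j\alpha+1-\alpha,\ j(1-\alpha),\ (j+\alpha)/2:\ j=0,1,\dots\}$. Write $x=k\alpha+r$, with $k$ an integer and $0<r<\alpha$. Then, at each fixed time $t\ge k+2$, the AR overlap tends to $1$ if $r>1-\alpha$ and to $0$ if $r<1-\alpha$. The FSR overlap tends to $1$ in both cases.*

The successful cues thus form the bands $k\alpha+1-\alpha<x<(k+1)\alpha$, which close at $\alpha=1/2$.

Section 2 introduces the effective single-neuron process. Sections 3, 4 and 5 treat its early stage, its freezing and its final overlap, which proves Theorem 1. Section 6 proves Theorem 2, section 7 computes the capacities, and section 8 concludes.

## 2. The effective process.

Let $s_0=\pm1$ have mean $\varepsilon$, and define recursively

$$
s_{t+1}=\mathrm{sign}(h_t+Z_t),\qquad h_t=ym_t+\gamma\sum_{u<t}C(t,u)s_u,\tag{3}
$$

where $m_t=\mathbb E s_t$ and $C(t,u)=\mathbb E s_ts_u$. The noise $Z$ is independent of $s_0$. In regimes (a) and (b), the $Z_t$ are independent and symmetric, with $\mathbb E\,\mathrm{sign}(x+Z_t)=\phi(x)$. In regime (c), $Z$ is a centred Gaussian process with covariance $C$.

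**Proposition 1.** *Fix $t$. In the limit $N\to\infty$, the law of $(s_i(0),\dots,s_i(t))$ differs from that of $(s_0,\dots,s_t)$ by $o(1)$ in total variation as $K\to\infty$. This holds for bounded $y,\gamma$ in regimes (a) and (b), and for $y,\gamma\le K^{o(1)}$ in regime (c), uniformly in $\varepsilon$.*

The proof is in the Appendix. FSR corresponds to $\gamma=0$ in (3).

## 3. The early stage.

Sections 3–5 concern regimes (a) and (b). The letters $c$ and $B$ denote positive constants that may depend on $y$ and $\gamma$, but not on $\varepsilon$ or on time. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm. In both regimes $\phi'$ is even, positive and decreasing on $[0,\infty)$. Put

$$
a=gy,\quad A=g\gamma,\quad z_t=\sum_{u<t}C(t,u),\quad H_t=ym_t+\gamma z_t,\quad S_t=\sum_{u\le t}(m_u+z_u).
$$

We often regard the coefficients in (3) as given numbers, and call $\varepsilon,ym_0,ym_1,\dots$ the *biases*. If the coefficients are nonnegative, each spin is a nondecreasing function of the independent variables $s_0,Z_0,Z_1,\dots$ and of the biases. With all biases set to zero, the law of the spins is symmetric.

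Harris' inequality [11] states that nondecreasing functions of independent variables are nonnegatively correlated. By induction on time, we therefore have $m_t\ge0$ and $C(t,u)\ge m_tm_u\ge0$. In particular $|h_t|\le H_t$.

**Lemma 1.** *For every $t\ge0$,*

$$
y\phi'(H_t)\,m_t\le m_{t+1}\le am_t+Az_t\max_{u<t}m_u,\tag{4}
$$

$$
C(t+1,u)\ge A(1-BS_t)\,C(t,u)\qquad(u<t),\tag{5}
$$

$$
z_{t+1}\le A(1+S_t)z_t+m_{t+1}\sum_{u\le t}m_u.\tag{6}
$$

*Proof.* Couple $s$ with the zero-bias process $s^0\le s$, and let $v=\gamma\sum_{u<t}C(t,u)s^0_u$. Since $\mathbb E(s_u-s_u^0)=m_u$,

$$
0\le m_{t+1}-\mathbb E\phi(ym_t+v)\le A\sum_{u<t}C(t,u)m_u .
$$

By symmetry, $\mathbb E\phi(ym_t+v)=\frac12\mathbb E[\phi(v+ym_t)-\phi(v-ym_t)]$. This lies between $y\phi'(H_t)m_t$ and $am_t$, which proves (4).

The functions $gh-\phi(h)$ and $\phi(h)-\phi'(H_t)h$ are nondecreasing on $[-H_t,H_t]$. For $u\le t$, Harris' inequality therefore gives

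$$
\phi'(H_t)\,\mathrm{Cov}(h_t,s_u)\le C(t+1,u)-m_{t+1}m_u\le g\,\mathrm{Cov}(h_t,s_u).
$$

For $u<t$ we have $\mathrm{Cov}(h_t,s_u)\ge\gamma(1-m_u^2)C(t,u)$, and (5) follows. Also $\mathrm{Cov}(h_t,s_u)\le\gamma\sum_{w<t}C(t,w)C(w,u)$, while $\sum_{u\le t}C(w,u)\le1+S_t$. Summing over $u\le t$ gives (6). ∎

Next let $F(h)=\int_0^h\phi$, and define

$$
R_t=\sum_{u<t}C(t,u)^2,\qquad e_t=ym_t^2+\gamma R_t,\qquad\Psi_t=\mathbb EF(h_t)-\tfrac12e_t .
$$

We have $F(h_t)\ge\phi'(H_t)h_t^2/2$, and positivity gives $\mathbb Eh_t^2\ge y^2m_t^2+\gamma^2R_t$. Hence

$$
2\Psi_t\ge\big(y\phi'(H_t)-1\big)ym_t^2+\big(\gamma\phi'(H_t)-1\big)\gamma R_t.\tag{7}
$$

**Lemma 2.** *Assume either (I) $a^2>\max(1,A)$ or (II) $A>\max(1,a^2)$. There are $c_0,\nu>0$ such that, for all small $\varepsilon$, some time $\tau$ satisfies $S_\tau\le1$ and $\Psi_\tau\ge c_0$. In case (I), $m_\tau\ge c_0$. In case (II), $\max_{t\le\tau}m_t\le B\varepsilon^\nu$.*

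*Proof.* We fix a small $\delta>0$ and then take $\varepsilon$ small. Within this proof, $c$ and $B$ do not depend on $\delta$.

*Case (I).* Choose $1<a_1<a$ and $A<A_1<a_1^2$. Set $\Lambda^{-1}=(a_1-1)(1-A_1/a_1^2)$, and let $\tau$ be the first time at which $m_t\ge\delta$. We claim that

$$
m_t\ge a_1m_{t-1},\qquad z_t\le\Lambda m_t^2\qquad(1\le t\le\tau).
$$

If this holds up to some $t<\tau$, then $S_t\le B\delta$. So (4) gives $m_{t+1}\ge a_1m_t$, and (6) gives

$$
z_{t+1}\le\Big(\frac{A_1\Lambda}{a_1^2}+\frac1{a_1-1}\Big)m_{t+1}^2=\Lambda m_{t+1}^2 .
$$

The claim follows, and $\tau$ is finite. By (4), $\delta\le m_\tau\le2a\delta$, so $S_\tau\le B\delta$. Since $R_\tau\le z_\tau^2$, (7) yields

$$
2\Psi_\tau\ge(a_1-1)ym_\tau^2-\gamma\Lambda^2m_\tau^4\ge c\delta^2 .
$$

*Case (II).* Choose $a_1>\max(a,1)$ and $A_1$ with $a_1^2<A_1<A$. Let $\tau$ be the first time at which $z_t\ge\delta$. By (4), $m_t\le\varepsilon a_1^t$ for $t\le\tau$. The spin $s_1$ is independent of $s_0$, so

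$$
z_1=C(1,0)=\varepsilon\phi(y\varepsilon)\asymp\varepsilon^2 .
$$

Suppose that $z$ has grown by a factor at least $A_1$ at each step from time $1$ to time $t<\tau$. Then $c\varepsilon^2A_1^t\le1$, so that

$$
\varepsilon a_1^t\le B\varepsilon^\nu,\qquad \nu=1-2\log a_1/\log A_1>0 .
$$

Hence $S_t\le B\delta$, and summing (5) over $u$ gives $z_{t+1}\ge A_1z_t$.

It follows that $\tau$ is finite and that $\max_{t\le\tau}m_t\le B\varepsilon^\nu$. By (6), $z_\tau\le B\delta$, and summing geometric series gives $\sum_{t\le\tau}S_t\le B\delta$. Iterating (5) now yields $C(\tau,0)\ge c\varepsilon^2A^\tau$. Iterating (6), whose last term is at most $B\varepsilon^2a_1^{2t}$, yields $z_\tau\le B\varepsilon^2A^\tau$. Therefore $C(\tau,0)\ge c\delta$, and (7) gives

$$
2\Psi_\tau\ge-ym_\tau^2+(A_1-1)\gamma\, C(\tau,0)^2\ge c\delta^2 .\qquad∎
$$

## 4. Freezing.

**Proposition 2.** *Suppose that $S_\tau\le1$ and $\Psi_\tau\ge c_0>0$. Then $s_t$ converges in $L^2$ to a spin $s_\infty$, and for all $n\ge1$*

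$$
\sum_{\tau<u<\tau+n}C(\tau+n,u)\ge n-Bn^{7/8},\qquad\|s_{\tau+n}-s_\infty\|\le Bn^{-1/16}.\tag{8}
$$

*The constant $B$ depends only on $y,\gamma,c_0$.*

*Proof.* Let $\mathcal F_t=\sigma(s_0,\dots,s_t)$ and $\mu_t=\mathbb E[s_t|\mathcal F_{t-1}]$. Thus $\mu_0=\varepsilon$ and $\mu_{t+1}=\phi(h_t)$. Put

$$
d_t=s_t-\mu_t,\qquad Q_t=\|\mu_t\|^2,\qquad b_t=1-\mu_t^2,\qquad\Delta_t=\mu_{t+1}-\mu_t .
$$

The $d_t$ are orthogonal and have norm at most $1$.

The hypothesis $S_\tau\le1$ has two consequences. First, $\sum_{u\le\tau}Q_u\le B$, since $Q_{u+1}\le g^2H_u^2$. Second, the Gram matrix of $s_0,\dots,s_\tau$ has nonnegative entries and row sums at most $2$. Its norm is then at most $2$, so for every $t$

$$
\sum_{u\le\tau}C(t,u)^2\le2,\qquad\Big\|\sum_{u\le\tau}C(t,u)s_u\Big\|\le2.\tag{9}
$$

*Step 1: a Lyapunov function.* We adapt the Lyapunov functions of [5, 12] to the process (3). The operator

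$$
L_tf=y\langle f,1\rangle+\gamma\sum_{u<t}\langle f,s_u\rangle s_u
$$

is positive semidefinite, with $h_t=L_t\mu_t$ and $e_t=\langle\mu_t,L_t\mu_t\rangle$. Therefore

$$
e_{t+1}-e_t=2\langle\Delta_t,h_t\rangle+\langle\Delta_t,L_t\Delta_t\rangle+\gamma C(t+1,t)^2.\tag{10}
$$

Let $G(\mu)=\int_0^\mu\phi^{-1}\ge0$ be the Legendre transform of $F$, and set $P_t=\frac12e_t-\mathbb EG(\mu_t)$. The identity $F(h_t)=\mu_{t+1}h_t-G(\mu_{t+1})$ and (10) give $P_{t+1}\ge\Psi_t$. In particular $P_{\tau+1}\ge c_0$. Since $G'(\mu_{t+1})=h_t$ and $G''\ge1/g$, (10) also gives

$$
2(P_{t+1}-P_t)\ge g^{-1}\|\Delta_t\|^2+\langle\Delta_t,L_t\Delta_t\rangle+\gamma C(t+1,t)^2.\tag{11}
$$

The field $h_t$ is $\mathcal F_{t-1}$-measurable. Hence $C(t+1,t)=\langle\mu_{t+1},\mu_t\rangle$, and $Q_t\le C(t+1,t)+\|\Delta_t\|$. The right side of (11) is thus at least $cQ_t^2$, and

$$
e_t\ge c\Big(1+\sum_{u<t}Q_u^2\Big)\qquad(t>\tau).\tag{12}
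$$

For $u<t$ we have $C(t,u)=\langle\mu_t,\mu_u\rangle+\langle\mu_t,d_u\rangle$. By the Cauchy–Schwarz and Bessel inequalities,

$$
C(t,u)^2\le2Q_tQ_u+2\langle\mu_t,d_u\rangle^2,\qquad\sum_{u<t}\langle\mu_t,d_u\rangle^2\le Q_t.\tag{13}
$$

So $e_t\le BQ_tU_t$, where $U_t=1+\sum_{u<t}Q_u$. Together with (12), this gives $Q_t\ge c/U_t$ for $t>\tau$. It follows that $U_{t+1}^2\ge U_t^2+2c$ and $Q_t^2\ge c\log(U_{t+1}/U_t)$. Using (12) again, we obtain

$$
R_{\tau+n}\ge c\log n-B.\tag{14}
$$

*Step 2: anticoncentration.* We claim that, for any numbers $\lambda_u\ge0$,

$$
\sum_{u<t}\lambda_uC(t,u)\langle b_u,b_{t+1}\rangle\le B\Big(\sum_{u<t}\lambda_u^2\Big)^{1/2}.\tag{15}
$$

Let $\psi$ be a bounded increasing function with $\psi'(x)=\max_{|x'-x|\le2\gamma}(1-\phi(x')^2)$. Let $h_t^\pm$ be the field obtained by forcing $s_u=\pm1$ and generating the later spins with the same noise.

By monotonicity, $h_t^+-h_t^-\ge2\gamma C(t,u)$, and $h_t$ equals one of these two values. Hence $\psi(h_t^+)-\psi(h_t^-)\ge2\gamma C(t,u)b_{t+1}$. Averaging first over $s_u$, we find

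$$
\langle d_u,\psi(h_t)\rangle=\tfrac12\mathbb E\big[b_u(\psi(h_t^+)-\psi(h_t^-))\big]\ge\gamma C(t,u)\langle b_u,b_{t+1}\rangle .
$$

Multiply by $\lambda_u$ and sum. Orthogonality of the $d_u$ gives (15).

*Step 3: linear growth.* Take $\lambda_u=C(t,u)$ in (15), and use $\langle b_u,b_{t+1}\rangle\ge1-Q_u-Q_{t+1}$. By (13) and (12), for $t>\tau$,

$$
(1-Q_{t+1})R_t\le B\sqrt{R_t}+\sum_{u<t}C(t,u)^2Q_u\le B\sqrt{R_t}+BQ_te_t .
$$

Now $e_t\le y+\gamma R_t$, and $R_t$ diverges by (14). So $Q_t+Q_{t+1}\ge c$ for all $t\ge\tau+B$, and (12) gives $e_{\tau+n}\ge cn$. By (9) and $C\ge C^2$,

$$
\sum_{\tau<u<\tau+n}C(\tau+n,u)\ge cn-B.\tag{16}
$$

*Step 4: saturation.* Let $V_n=n^{-1}\sum_{\tau<u\le\tau+n}s_u$, so that $\|V_n\|\le1$. Let $W$ be the set of times in $(\tau+n,\tau+(1+c')n]$. If $c'$ is a small constant and $n$ is large, (16) gives $\langle s_t,V_n\rangle\ge c$ for all $t\in W$. With $b'$ an independent copy of $b$,

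$$
\sum_{t,u\in W}C(t,u)\langle b_t,b_u\rangle=\mathbb E'\Big\|\sum_{t\in W}b_t's_t\Big\|^2\ge\mathbb E'\Big(\sum_{t\in W}b_t'\langle s_t,V_n\rangle\Big)^2\ge c\Big(\sum_{t\in W}\mathbb Eb_t\Big)^2.
$$

We now bound the left side from above. The terms with $|t-u|\le1$ contribute at most $3n$. For $u<t-1$, write

$$
C(t,u)=C(t-1,u)+\langle\Delta_{t-1},s_u\rangle .
$$

By (15), with $\lambda$ the indicator of $W$, the first part contributes at most $Bn^{3/2}$. By (11), the squares of the second parts sum to at most $B(P_{\max W}-P_{\tau+n})$. This is at most $Bn$, because $0\le P_t\le e_t/2\le B(t-\tau)$ for $t>\tau$ by (9). By Cauchy–Schwarz, the second part also contributes at most $Bn^{3/2}$.

Thus $\sum_{t\in W}\mathbb Eb_t\le Bn^{3/4}$. Covering by windows of geometrically increasing length gives

$$
\sum_{\tau<t\le\tau+n}\mathbb Eb_t\le Bn^{3/4}.\tag{17}
$$

*Step 5: convergence.* Insert $C(t+1,t)^2\ge2\langle\mu_{t+1},\mu_t\rangle-1$ in (10). This gives

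$$
e_{t+1}-e_t\ge\gamma-2\gamma\,\mathbb Eb_{t+1}+2\,\mathbb E\big[\Delta_t(h_t-\gamma\mu_{t+1})\big].
$$

If $|h_t|\ge\gamma$, the last integrand is at least $-(1-|\phi(h_t)|)|h_t|\ge-B\sqrt{b_{t+1}}$. If $|h_t|<\gamma$, it is bounded and $b_{t+1}\ge c$, so the same lower bound holds. Therefore

$$
e_{t+1}-e_t\ge\gamma-B\sqrt{\mathbb Eb_{t+1}} .
$$

Summing and using (17), we get $R_{\tau+n}\ge n-Bn^{7/8}$. With (9), this proves the first part of (8).

That bound implies $\|s_{\tau+n}-V_n\|\le Bn^{-1/16}$. Finally, $V_n-V_{n-1}=(s_{\tau+n}-V_n)/(n-1)$ has norm at most $Bn^{-17/16}$, which is summable. The second part of (8) follows. ∎

## 5. The asymptotic overlap.

*Proof of Theorem 1(ii).* If $A<1$, then $a<1$. Fix $\rho$ with $\max(a,A)<\rho<1$. For small $\varepsilon$, (4) and (6) give $m_t,z_t\le\varepsilon\rho^t$ by induction.

If $A>1$, we are in case (II) of Lemma 2. For each fixed $k$, (6) gives $S_{\tau+k}\le B_k$, and then (4) gives $\max_{t\le\tau+k}m_t\le B_k\varepsilon^\nu$. By (8),

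$$
\sup_tm_t\le B_k\varepsilon^\nu+Bk^{-1/16}.
$$

Let $\varepsilon\to0$ and then $k\to\infty$. ∎

*Proof of Theorem 1(i).* We are in case (I) of Lemma 2, so $m_t\to m_\infty=\mathbb Es_\infty$ by Proposition 2.

We first show that the final spin is still undecided at time $\tau$. By (9) and Chebyshev's inequality, there is an event in $\mathcal F_\tau$, of probability at least $1/2$, on which

$$
\Big|\sum_{u\le\tau}C(\tau+n,u)s_u\Big|\le Bn^{2/3}\qquad\text{for all }n\ge1.
$$

Fix $\sigma=\pm1$. On this event, if $s_u=\sigma$ for all $\tau<u<\tau+n$, then (8) gives $\sigma h_{\tau+n}\ge cn-B$. Also $|h_\tau|\le B$. So the conditional probability that $s_t=\sigma$ for all $t>\tau$ is at least

$$
\prod_{n\ge0}\tfrac12\big(1+\phi(cn-B)\big)>0 .
$$

Since this holds for both signs, $m_\infty\le1-c$ and $\|\mathbb E[s_\infty|\mathcal F_\tau]\|^2\le1-c$.

By (8), we can now fix $k$, independent of $\varepsilon$, such that for all $t\ge\tau+k$

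$$
\|\mathbb E[s_t|\mathcal F_{\tau+k}]\|^2-\|\mathbb E[s_t|\mathcal F_\tau]\|^2\ge c.\tag{18}
$$

Let $\Gamma_u\in[0,2]$ be the change in the conditional mean of $s_t$, given $\mathcal F_{u-1}$, when $s_u$ is forced to $+1$ rather than $-1$. The martingale $\mathbb E[s_t|\mathcal F_u]$ has increments $d_u\Gamma_u/2$, whose squared norms are at most $\mathbb E\Gamma_u/2$. By (18), some $u\in(\tau,\tau+k]$ has $\mathbb E\Gamma_u\ge c/k$.

Delete the single bias $ym_{u-1}$ from (3), keeping all other coefficients. The mean of $s_t$ remains nonnegative, so $m_t$ is at least the amount by which the mean drops:

$$
m_t\ge\tfrac12\mathbb E\big[(\phi(h_{u-1})-\phi(h_{u-1}-ym_{u-1}))\Gamma_u\big]\ge\tfrac12\,ym_{u-1}\,\phi'(H_{u-1})\,\mathbb E\Gamma_u .
$$

Here $H_{u-1}\le B_k$ by (6). Also $m_{u-1}\ge c_k>0$, by (4) and $m_\tau\ge c_0$. Thus $m_t$ is bounded below uniformly in $t\ge\tau+k$ and in $\varepsilon$. ∎

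## 6. Fixed inputs at zero temperature.

We now prove Theorem 2. By Proposition 1, it suffices to study (3), with noise covariance $C$, as $\gamma\to\infty$. Only boundedly many times are involved. We write "whp" for "with probability tending to one", and put $\bar C_t=\max_{u<t}|C(t,u)|$, with $\bar C_0=0$.

**Lemma 3.** *If $ym_u\to0$ and $\gamma\bar C_u\to0$ for all $u\le t$, then*

$$
m_{t+1}=(g+o(1))\,ym_t,\tag{19}
$$

$$
C(t+1,u)=g\gamma\, C(t,u)\mathbf 1_{u<t}+o(\gamma\bar C_t)+O(ym_t^2)\qquad(u\le t).\tag{20}
$$

*Proof.* The probability of a trajectory $(s_0,\dots,s_{t+1})$ is $(1+\varepsilon s_0)/2$ times a Gaussian orthant probability. Regard it as a function of three sets of free variables: the biases, the couplings $\gamma C(u,w)$, and the noise covariances $C(u,w)$, where $w<u\le t$. All these variables tend to zero, and the function is smooth near the origin.

The mean of $s_{t+1}$ vanishes when all biases vanish. Its derivative at the origin with respect to $ym_t$ is $g$. By induction on $t$, the other biases are $O(m_t)=o(ym_t)$. This proves (19).

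If the couplings $\gamma C(t,\cdot)$ and the covariances $C(t,\cdot)$ are set to zero, $s_{t+1}$ becomes independent of the past. Then $\mathbb Es_{t+1}s_u=\phi(ym_t)m_u=O(ym_t^2)$. At the origin, the derivative of $\mathbb Es_{t+1}s_u$ with respect to the coupling $\gamma C(t,w)$ is $g\delta_{uw}$. The covariances are $O(\bar C_t)=o(\gamma\bar C_t)$. The mean value theorem gives (20). ∎

*The race.* As long as Lemma 3 applies, $m_t=\gamma^{-x+t\alpha+o(1)}$. The bias $ym_t$ therefore tends to zero for $t<k$, whereas $ym_k=\gamma^{\alpha-r+o(1)}$. Note also that $C(1,0)=\varepsilon m_1$.

If $\alpha>1/2$, then $\gamma=o(y^2)$, and (20) gives $\bar C_t=O(m_t^2/y)$ by induction. Thus $\gamma\bar C_t=o(ym_t)$ for all $t\le k$. Lemma 3 applies at every $t<k$, and the bias dominates $h_k$.

If $\alpha<1/2$, then $y^2=o(\gamma)$. For $t\ge1$, as long as the earlier fields tend to zero, induction with (20) gives

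$$
C(t,0)=(1+o(1))(g\gamma)^{t-1}\varepsilon m_1,\qquad C(t,u)=o(C(t,0))\quad(1\le u<t).
$$

Hence $h_t$ has two leading terms. The bias has exponent $-x+(t+1)\alpha$, and the term $\gamma C(t,0)s_0$, present for $t\ge1$, has exponent $-2x+\alpha+t$. By the assumption on $x$, these exponents are nonzero and distinct. Let $\tau\le k$ be the first time at which one of them is positive. Either the cue term dominates, and $s_{\tau+1}=s_0$ whp, or $\tau=k$ and the bias dominates.

*After the bias wins.* Suppose that the bias dominates $h_k$, for either range of $\alpha$. Then $h_k$ exceeds a positive power of $\gamma$, so $\mathbb P[s_{k+1}=-1]$ is smaller than every power of $1/\gamma$. Up to such an error, $C(k+1,u)=m_u$ for $u\le k$. Hence

$$
h_{k+1}=y(1+o(1))+\gamma m_k(s_k+o(1)).\tag{21}
$$

The two exponents are $\alpha$ and $1-r$, and both are positive. So whp $s_{k+2}=1$ if $r>1-\alpha$, and $s_{k+2}=s_k$ if $r<1-\alpha$. When $\alpha<1/2$, only the second case can occur.

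*Locking.* In every case we have found a time $t_1\le k+2$ and a variable $\sigma\in\{1,s_0,s_k\}$ such that $s_{t_1}=\sigma$ whp. Each earlier spin either equals $\sigma$ whp or has vanishing correlation with $\sigma$, and at least one is of the first kind.

Since $y=o(\gamma)$, induction on $t\ge t_1$ gives $h_t=\gamma(n_t\sigma+o(1))$ whp, with an integer $n_t\ge1$. Hence $s_{t+1}=\sigma$ whp. The overlap tends to $1$ when $\sigma=1$, which happens exactly when $r>1-\alpha$. Otherwise it tends to $0$, because $m_0,m_k\to0$.

For FSR, the recursion $m_{t+1}=\phi(ym_t)$ gives $m_t\to1$ for all $t\ge k+1$. This proves Theorem 2. ∎

Equation (21) shows what happens between the bands when $\alpha>1/2$. The pattern is recalled perfectly at time $k+1$. The network then falls back into its previous state, whose fresh imprint outweighs the old trace.

The same happens to a cue of fixed overlap $\varepsilon\in(0,1)$. Whp $s_1=1$ and $s_2=s_0$, and afterwards $h_t=\gamma((t-1)s_0+\varepsilon+o(1))$. For the traces of Theorem 2, the objection in [4] is therefore correct for strong cues, although it fails for weak cues inside the bands.

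## 7. The learning stage and the capacity.

Let the network be clamped to an unending sequence of independent uniform patterns, each for $\ell$ steps. Suppose that $p$ patterns have followed $\xi$ when the cue arrives.

A synapse whose last update occurred during $\xi$ equals $+1$ in our gauge. Any other synapse is the product of the values of another random pattern at its two ends. On the tree of ancestors of a neuron, such products are independent fair signs. The initial law of section 1 therefore holds on that tree, with

$$
J_0=\big(1-(1-q)^\ell\big)(1-q)^{\ell p}.
$$

In regimes (a) and (b), put $p=\theta K/D$, so that $y\to\ell\gamma e^{-\ell\gamma\theta}$. Define the *weak-cue capacity* as the supremum of the ages $\theta$ for which the final overlap stays bounded away from zero as $\varepsilon\to0$. Set it to zero if there are none. With $A=g\gamma\neq1$, Theorem 1 gives

$$
\theta_{\rm FSR}=\frac{[\log\ell A]_+}{\ell\gamma},\qquad\theta_{\rm AR}=\frac{\big[\log\ell A-\frac12[\log A]_+\big]_+}{\ell\gamma}.\tag{22}
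$$

**Corollary.** *In regimes (a) and (b), one-shot learning ($\ell=1$) has $\theta_{\rm AR}=\frac12\theta_{\rm FSR}$ at every $\gamma\ne1/g$. Moreover $\sup_\gamma\theta_{\rm FSR}=g/e$ for every $\ell$, while*

$$
\sup_\gamma\theta_{\rm AR}=\begin{cases}g/(2e),&\ell=1,\\ (g\log2)/2,&\ell=2,\\ g/e,&\ell\ge3.\end{cases}
$$

*Proof.* The first claim is immediate from (22). The FSR optimum is at $A=e/\ell$, which is below $1$ when $\ell\ge3$, and there the two capacities agree. For $\ell=2$, $\theta_{\rm AR}$ is nondecreasing for $A<1$ and decreasing for $A>1$. ∎

In regime (c), take $\ell=1$ and $\gamma$ as in Theorem 2. The trace $y=\gamma^{\alpha+o(1)}$ corresponds to the age

$$
p=(1-\alpha+o(1))\,q^{-1}\log\gamma .
$$

FSR succeeds for every $\alpha>0$. Among the cues of Theorem 2, some succeed under AR if $\alpha>1/2$, and none if $\alpha<1/2$. To leading order, the two capacities are thus $q^{-1}\log\gamma$ and $\frac12q^{-1}\log\gamma$.

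## 8. Conclusions.

One-shot learning is compatible with a common dynamics for learning and recall. In the regimes studied, it costs half of the weak-cue capacity. The reason is that the overlap with the cue's own imprint starts at second order in $\varepsilon$. In regimes (a) and (b), three presentations per pattern remove the loss.

Our results concern two-state synapses, cues lasting one step, and the limit $N\to\infty$ taken first. We have not treated the boundary cases excluded in the theorems. Regime (c) at finite $\gamma$ also remains open. A formal linearization there suggests the threshold $(gy)^2=\max(1,g\gamma+g^2)$, but we have not proved it, since the argument of section 4 needs noise that is independent in time.

## Appendix.

We prove Proposition 1. As $N\to\infty$, the ancestors of a neuron up to any fixed depth form a tree with probability tending to one [10]. On the tree, the input trajectories $s_j(\cdot)$ are independent copies of the trajectory $s(\cdot)$ of the root. They are also independent of the root's initial spin, initial synapses $J_j(0)$, active sets, and update indicators $\chi_{j,u}$, which have mean $q$. Let $m^K$ and $C^K$ be the moments of this common law.

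Rule (2) reads

$$
J_j(t)=J_j(0)+\sum_{u<t}\chi_{j,u}\big(s(u)s_j(u)-J_j(u)\big).
$$

The field at the root, divided by $D$, is therefore $X_t+\sum_{u<t}(s(u)Y_{t,u}-Y'_{t,u})$, where

$$
X_t=\frac1D\sum_jJ_j(0)s_j(t),\quad Y_{t,u}=\frac1D\sum_j\chi_{j,u}s_j(u)s_j(t),\quad Y'_{t,u}=\frac1D\sum_j\chi_{j,u}J_j(u)s_j(t),
$$

and the sums run over the active set at time $t$.

The variable $Y_{t,u}$ has mean $\gamma C^K(t,u)$ and variance at most $\gamma/D$. Replacing $J_j(u)$ by $J_j(0)$ in $Y'_{t,u}$ costs at most $2t\gamma q$ in $L^1$. The resulting sum has mean at most $\gamma J_0$ in absolute value, and variance at most $\gamma/D$. All these errors tend to zero, and in regime (c) they are at most a negative power of $K$.

The variable $X_t$ has mean $ym^K_t$. Its fluctuations depend on the regime.

* In (a), its variance is at most $K/D^2\to0$. Rule (1) supplies the independent noise $Z_t$.
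* In (b), the active sets at two different times share on average $K^2/M=o(K)$ inputs. Deleting the shared inputs changes each $X_u$ by $o(1)$ in $L^2$. The central limit theorem then gives independent standard Gaussian fluctuations.
* In (c), $(X_0,\dots,X_t)$ is a sum of $K$ independent vectors with entries $\pm K^{-1/2}$. Its covariance is $C^K+O(J_0^2)$.

In case (c) we need a rate, and we use Yurinskii's coupling [13]. Consider a sum of independent centred vectors in $\mathbb R^d$ whose third absolute moments add up to $\kappa$. It can be coupled with a Gaussian vector of the same covariance, so that their distance exceeds $3\eta$ with probability $O(\zeta(1+|\log\zeta|))$, where $\zeta=d\kappa/\eta^3$. Here $\kappa=O(K^{-1/2})$, and we take $\eta=K^{-1/8}$. Gaussian vectors with nearby covariances $\Sigma,\Sigma'$ are coupled using $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$.

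Now argue by induction on $t$. Suppose that the laws up to time $t$ differ by $o(1)$, and by at most a negative power of $K$ in regime (c). Then the same is true of the moments. The estimates above couple the true dynamics with (3) so that, on identical histories, the arguments of the sign functions differ by at most $\eta'$, outside an event of probability $\eta'$. Here $\eta'=o(1)$. In regime (c), $\eta'$ is again a negative power of $K$, since $y,\gamma\le K^{o(1)}$.

Outside that event, the trajectories agree up to time $t+1$ unless $|h_u+Z_u|\le\eta'$ for some $u\le t$. Each $h_u$ takes at most $2^u$ values, and each $Z_u$ has a bounded density. This exception therefore has probability $O(\eta')$, which completes the induction. ∎
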